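# The Efficiency Loss of Robust Supply Function Bidding for Demand Response

Claude

*Autonomous unpublished manuscript*

***Abstract*— With quadratic costs, linear supply function bidding has equilibrium bids that do not depend on the supply deficit, but its efficiency loss is unbounded. We determine how much other bids can improve the efficiency while keeping this robustness. We allow any continuous nondecreasing function of the price as a bid, and require one profile to be an equilibrium for every deficit in $[1,R]$. For quadratic costs, the loss of the best such equilibrium, in the worst case over all markets with at least three customers, is exactly $1+(R-1)^{3/2}(\sqrt R-\sqrt{R-1})$. If the profile must be an equilibrium for all positive deficits, the linear equilibrium has the lowest cost and price in every such market. The worst-case loss is infinite for every $R>1$ if general convex costs are allowed, or if offers below marginal cost are forbidden.**

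***Index Terms*— Demand response, Supply function equilibrium, Robustness, Efficiency loss, Lower bounds.**

## I. Introduction

A utility company that buys load reductions often collects bids before it knows how much it needs. It is then desirable that the bids remain in equilibrium whatever the deficit turns out to be. We call such an equilibrium *robust*.

Li, Chen and Dahleh [1] study a market in which each customer bids a linear supply function $q_i=b_ip$. With quadratic costs, its Nash equilibrium is robust [1, Theorem 6]. However, its efficiency loss, the ratio of the equilibrium cost to the minimum cost, can be arbitrarily large [1, Section V-A]. They contrast this with the scheme of Johari and Tsitsiklis [2], which has loss at most $1+1/(n-2)$ with $n$ customers, but whose bids have the deficit built into their form. This comparison raises the question of whether some other family of supply functions is both robust and efficient.

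Two lines of work are related. In the first, [3], [4], [5], [6] extend the efficiency bounds to capacity and network constraints. These bounds concern a particular family of bids and a known demand. In the second, Klemperer and Meyer [7] derive differential equations for unrestricted bids under uncertain demand, [8] describes the range of symmetric solutions when demand is bounded, and [9] develops the affine solution for asymmetric firms. The survey [10] discusses how welfare losses depend on asymmetry. Closest to our setting, Anderson and Hu [11] study robust equilibria of asymmetric firms, under the name *strong equilibria*, and give conditions under which they are ordered. We know of no earlier work that determines the efficiency attainable by the best robust equilibrium.

Suppose that there are $n\ge3$ customers and that the deficit varies by a factor $R>1$. The bids may be any continuous nondecreasing functions of the price. Define

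$$\Lambda(R):=1+(R-1)^{3/2}\big(\sqrt R-\sqrt{R-1}\big).\tag{1}$$

We prove the following.

- There are quadratic costs for which every robust equilibrium has loss at least $\Lambda(R)-o(1)$ as $n\to\infty$. For each fixed $n$, there are quadratic costs for which the loss is at least $R/200$.
- For all quadratic costs, some robust equilibrium has loss at most $\Lambda(R)$.
- For all quadratic costs, no equilibrium that is robust over all positive deficits has a lower cost or price than the linear one, at any deficit.
- With general convex costs, or with quadratic costs and no offers below marginal cost, no finite bound holds for any $R>1$.

Thus the unbounded loss found in [1] is forced by robustness, and is not a defect of the linear form.

Section II presents the model. Section III proves the lower bound, and Section IV constructs a matching equilibrium. Section V shows the optimality of linear bids. Section VI gives the two cases of unbounded loss, and Section VII concludes.

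## II. System Model: Bidding Before the Deficit Is Known

There are $n\ge3$ customers, who must shed loads $q_i\ge0$ with $\sum_iq_i=d$. The cost $C_i$ of customer $i$ is continuously differentiable, convex and strictly increasing, with $C_i(0)=C_i'(0)=0$. Let $\bar C(d)$ be the minimum total cost.

For quadratic costs, we choose the unit of money so that

$$C_i(q)=\frac{q^2}{2s_i},\qquad s_i>0,\qquad\sum_is_i=1.\tag{2}$$

The competitive price is then $d$, the competitive loads are $s_id$, and $\bar C(d)=d^2/2$.

A *supply function* is a continuous nondecreasing map $S_i:(0,\infty)\to\mathbb R$. Write $S_{-i}=\sum_{j\ne i}S_j$.

**Definition 1** *A profile $(S_i)$ is a robust equilibrium on an interval $I\subseteq(0,\infty)$ if every $d\in I$ has a price $p(d)>0$ with the following properties. The loads $q_i(d):=S_i(p(d))$ are nonnegative and sum to $d$. For every $i$ and every $\hat p>0$ with residual $r:=d-S_{-i}(\hat p)>0$,*

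$$\hat p\,r-C_i(r)\le p(d)q_i(d)-C_i(q_i(d)).\tag{3}$$

*The efficiency loss at $d$ is $\ell(d):=\sum_iC_i(q_i(d))/\bar C(d)$.*

Any interval $[d_0,Rd_0]$ becomes $[1,R]$ after a change of units.

### A. Which bidding schemes are covered?

Suppose that the utility company restricts the bids to some family. Assume only that, for all $\hat p,r>0$, some member takes the value $r$ at $\hat p$ and at no other price. Linear, affine and power functions are examples. A customer can then make any $\hat p$ with positive residual the unique clearing price. Hence a profile that is a Nash equilibrium for every $d\in I$ satisfies Definition 1. Our lower bounds apply to every such family, even one designed with knowledge of $R$ and of the costs.

The definition does not cover step bids, rules that rescale the bids by the realized deficit, or equilibria that are optimal only in expectation.

### B. What does robustness imply?

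The next lemma derives the first-order condition of [7] without assuming differentiable bids. Let $m_i(d):=p(d)-C_i'(q_i(d))$ be the markup of customer $i$.

**Lemma 1** *In a robust equilibrium, $p$ and $q_i$ are continuous on $I$. On the interior of $I$ they are continuously differentiable, $q_i,m_i,p'>0$, $0\le q_i'\le1$, and*

$$p'q_i=m_i(1-q_i').\tag{4}$$

*Consequently,*

$$p'=\frac{n-1}{\sum_jq_j/m_j},\qquad q_i'=1-p'\frac{q_i}{m_i}.\tag{5}$$

*Proof:* Since the bids are nondecreasing, $p$ is strictly increasing and each $q_i$ is nondecreasing. The loads sum to $d$, so each is $1$-Lipschitz.

Take $d<e<d+d/n$ in $I$, and a customer with $q_i(d)\ge d/n$. At deficit $d$, the price $p(e)$ leaves this customer a residual $r$ with $0<q_i(d)-(e-d)\le r\le q_i(d)$. By (3), $p(e)r\le p(d)q_i(d)$, so

$$p(e)\le\frac{p(d)}{1-n(e-d)/d}.$$

Thus $p$ is locally Lipschitz on $I$.

Suppose that $q_i(d)=0$ at an interior point. For $e$ slightly below $d$, the price $p(e)$ leaves the residual $d-e$. This gives positive net revenue because $C_i'(0)=0$, contradicting (3). Hence $q_i>0$ on the interior.

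Put $\hat p=p(e)$ and $r=d-e+q_i(e)$ in the left side of (3). As a function of $e$, it has a local maximum at $e=d$. This gives (4) almost everywhere.

Suppose that $m_i(d_0)\le0$ at an interior point. For $d>d_0$ we have $m_i(d)\le p(d)-p(d_0)$, so (4) gives

$$p'(d)\le\frac{p(d)-p(d_0)}{q_i(d_0)}$$

almost everywhere. By Gronwall's inequality, $p$ is constant after $d_0$, a contradiction. Hence $m_i>0$.

Dividing (4) by $m_i$ and summing gives (5) almost everywhere. The right sides of (5) are continuous, and $p,q_i$ are locally Lipschitz. So the equations hold throughout the interior. ∎

For the costs (2), we have $\sum_is_im_i=p-d$. Therefore $p(d)\ge d$ on any interval $I$ of positive length.

## III. Efficiency Loss of Robust Equilibria

**Theorem 1** *Let $n\ge3$ and $R>1$.*

1) *There are quadratic costs for which every robust equilibrium on $[1,R]$ satisfies*
$$\ell(1)-1\ge\big(\Lambda(R)-1\big)\Big(1-\frac{8R}{(R-1)\sqrt{n-1}}\Big).$$
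2) *There are quadratic costs for which every robust equilibrium on $[1,R]$ satisfies $\ell(1)\ge R/200$.*

The example has one large customer and many small ones. Robustness makes the small customers behave almost as price takers. If the large customer sheds much of the load at $d=1$, its first-order condition then keeps the price almost constant as $d$ grows. But the price must reach $R$ by $d=R$. So it is already high at $d=1$, and the small customers shed too much.

### A. A market with one large customer

Let $k=n-1$ and $\epsilon=1-s\in(0,1)$. Take the costs (2) with

$$s_1=s,\qquad s_2=\dots=s_n=\epsilon/k.\tag{6}$$

Fix a robust equilibrium on $[1,R]$, and write $x=q_1$ and $y=d-x$. By the Cauchy–Schwarz inequality,

$$\ell(d)\ge\frac1{d^2}\Big(\frac{x^2}s+\frac{y^2}\epsilon\Big)=1+\frac{(s-x/d)^2}{s\epsilon}.\tag{7}$$

**Lemma 2** *At every $d\in[1,R]$ with $x>0$,*

$$\epsilon p\Big(1-\frac d{kx}\Big)\le y\le\epsilon p.$$

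*Proof:* By continuity, it suffices to treat interior points. We have $\sum_{j\ge2}m_j=k(p-y/\epsilon)$, which gives the upper bound. Equation (4) for customer 1 gives $p'x=m_1y'\le p$. Summing (4) over the other customers gives

$$\sum_{j\ge2}m_j=p'y+\sum_{j\ge2}m_jq_j'\le\frac{py}x+p=\frac{pd}x.$$

This is the lower bound. ∎

**Lemma 3** *Let $\xi\in(0,1)$, $\tau=1/(k\xi)$ and $\kappa<1$ satisfy*

$$1-\xi<\epsilon R(1-\tau),\qquad\kappa\ge\epsilon\Big(\frac R\xi-\frac1s\Big).\tag{8}$$

*Then*

$$(1-\kappa)\big(1-\xi-y(1)\big)\le\frac\tau{1-\tau}\,y(1).$$

*Proof:* Condition (8) implies $\tau<1$, so we may assume $y(1)<1-\xi$. Wherever $y\le1-\xi$, we have $x\ge\xi d$, and Lemma 2 gives

$$\epsilon p\le\frac y{1-\tau}<\epsilon R.$$

Since $p(R)\ge R$, there is $d_1\in(1,R)$ with $y(d_1)=1-\xi$. On $(1,d_1)$ we have $p<R$ and $x\ge\xi$. Equation (4) for customer 1 then yields

$$\epsilon p'=\epsilon\Big(\frac px-\frac1s\Big)y'\le\kappa y'.$$

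Integrating, and using Lemma 2 at both ends, we obtain

$$1-\xi\le\epsilon p(d_1)\le\frac{y(1)}{1-\tau}+\kappa\big(1-\xi-y(1)\big).$$

Subtracting $y(1)$ and rearranging proves the claim. ∎

### B. Proof of Theorem 1

For 1), set

$$s=\sqrt{1-1/R},\qquad\xi_0=\frac s{1+s},\qquad h=\frac1{\sqrt k},\qquad\xi=\xi_0+h.$$

Then $\epsilon R=1-\xi_0=\xi_0/s$. We claim that $x(1)\le\xi_0+2h$.

We may assume $x(1)>\xi$, so that $\xi<1$. Since $\tau=h^2/\xi<h$,

$$\epsilon R(1-\tau)\ge1-\xi_0-\tau>1-\xi.$$

Take $\kappa=\epsilon(R/\xi-1/s)$, for which $1-\kappa=h/(s\xi)>0$. As $y(1)<1-\xi<1-\tau$, Lemma 3 gives

$$\frac h{s\xi}\big(x(1)-\xi\big)\le\tau=\frac{h^2}\xi.$$

This proves the claim.

Let $g=s-\xi_0=s^2/(1+s)$. The claim implies $(s-x(1))^2\ge g^2(1-4h/g)$. Moreover,

$$g\ge\frac{R-1}{2R},\qquad\frac{g^2}{s\epsilon}=R^2(s^3-s^4)=\Lambda(R)-1.$$

Substituting into (7) proves 1).

For 2), set $\epsilon=1/(4R)$, $\xi=9/10$ and $\kappa=5/18$. Since $k\ge2$, we have $\tau\le5/9$, and (8) holds. Lemma 3 gives

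$$\frac{13}{18}\Big(\frac1{10}-y(1)\Big)\le\frac54\,y(1),$$

so $y(1)\ge13/355$. By (7), $\ell(1)\ge4R(13/355)^2>R/200$. ∎

## IV. A Robust Equilibrium That Matches the Lower Bound

**Theorem 2** *For all $n\ge3$, $R>1$ and quadratic costs, there is a robust equilibrium on $(0,R]$, with positive and strictly increasing bids, such that*

$$\ell(d)\le\Lambda(R/d)\qquad\text{for all }d\in(0,R].$$

Like the most competitive symmetric equilibrium in [8], this equilibrium prices at marginal cost at the largest deficit. With asymmetric costs, we must show that the bids are monotone and that all markups vanish together.

### A. Equilibria as trajectories

Put $t=\log p$, $u_i(t)=S_i(p)/p$ and $U=\sum_iu_i$. Define

$$f_i(u_i)=\frac{u_i}{1-u_i/s_i},\qquad F=\frac1{n-1}\sum_jf_j(u_j).$$

By Lemma 1, at interior equilibrium prices $u$ lies in $\Omega:=\prod_i(0,s_i)$. Since $q_i/m_i=f_i$, equation (5) becomes

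$$S_i'=F-f_i,\qquad\text{so that}\qquad\sum_jS_j'=F,\qquad S_{-i}'=f_i.\tag{9}$$

A dot will denote differentiation in $t$. Since $S_i'=u_i+\dot u_i$, equation (9) is equivalent to the autonomous system

$$\dot u_i=G_i(u):=F-f_i(u_i)-u_i.\tag{10}$$

Along a trajectory,

$$\dot U=F-U,\qquad\frac pd=\frac1U,\qquad\ell=\frac1{U^2}\sum_i\frac{u_i^2}{s_i}.\tag{11}$$

Both the derivative of a solution and the difference of two solutions satisfy a linear system

$$\dot w_i=\frac1{n-1}\sum_j\alpha_j(t)w_j-(1+\alpha_i(t))w_i,\tag{12}$$

where $\alpha_j>0$ is a derivative or difference quotient of $f_j$. The off-diagonal coefficients are positive. Therefore each of the componentwise inequalities $w\ge0$ and $w\le0$, once true, remains true at later times. This is the comparison principle for cooperative systems [12].

To find the rest points, let $\gamma_i:[0,\infty)\to[0,s_i)$ be the inverse of $u_i\mapsto u_i+f_i(u_i)$. It is increasing and strictly concave, with $\gamma_i'(0)=1/2$. Direct substitution gives

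$$G_i(\gamma(H))=\frac{\psi(H)}{n-1},\qquad\psi(H):=H-\sum_j\gamma_j(H).\tag{13}$$

The function $\psi$ is strictly convex and tends to infinity. Also $\psi(0)=0$ and $\psi'(0)=1-n/2<0$. So it has a unique positive zero $B$, and is positive beyond $B$.

Every rest point in $\prod_i[0,s_i)$ equals $\gamma(F)$. Hence the only ones are $0$ and $b:=\gamma(B)$. The latter satisfies

$$\sum_ib_i=B,\qquad f_i(b_i)=B-b_i.\tag{14}$$

These are the equations (30) of [1], so $b$ is the linear Nash equilibrium.

**Lemma 4** *Suppose that a solution of (10) has $u(t_0)\in\Omega$, $u(t_0)\ge b$, $u(t_0)\ne b$ and $\dot u(t_0)\ge0$. Then it is nondecreasing after $t_0$, and tends to $(s_1,\dots,s_n)$ at a finite time $T$.*

*Proof:* Monotonicity follows from (12). Let $T$ be the end of the maximal interval of existence in $\Omega$, and let $A$ be the set of $i$ with $u_i\to s_i$. If $A$ were empty, the limit would be a rest point in $\Omega$ other than $b$. So $A\ne\emptyset$ and $F\to\infty$. As $U<1$, the equation $\dot U=F-U$ shows that $T<\infty$ and $\int_{t_0}^TF\,dt<\infty$.

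Suppose that $|A|\le n-1$. Then

$$\sum_{i\in A}\dot u_i\le(n-1)F-\sum_{i\in A}f_i=\sum_{j\notin A}f_j\le M$$

for some constant $M$. Every $\dot u_i$ is nonnegative, so $s_i-u_i(t)\le M(T-t)$ for $i\in A$. Thus $f_i\ge s_ib_i/(M(T-t))$, which contradicts the integrability of $F$. ∎

**Lemma 5** *System (10) has a nondecreasing solution in $\Omega$, defined on $(-\infty,\log R)$, with $u\ge b$ and $u(t)\to(s_1,\dots,s_n)$ as $t\to\log R$.*

The proof is a limiting argument, given in Appendix A.

### B. Proof of Theorem 2

With $u$ from Lemma 5, define

$$S_i(p)=\begin{cases}p\,u_i(\log p),&p<R,\\ s_iR+\sqrt{R(p-R)},&p\ge R.\end{cases}\tag{15}$$

These functions are continuous, positive and strictly increasing. Each $d\in(0,R]$ has a unique clearing price $p(d)\le R$.

We first check (3). Fix $i$ and $d$, and let

$$r(p)=d-S_{-i}(p),\qquad\pi(p)=p\,r(p)-\frac{r(p)^2}{2s_i}.$$

For $p<R$, equation (9) says that $S_i=(p-S_i/s_i)S_{-i}'$. Hence

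$$\pi'(p)=r-\Big(p-\frac r{s_i}\Big)S_{-i}'=\Big(d-\sum_jS_j(p)\Big)\Big(1+\frac{S_{-i}'}{s_i}\Big).$$

So $p(d)$ maximizes $\pi$ on $(0,R]$.

For $p>R$, let $\Delta=(n-1)\sqrt{R(p-R)}$. Then $r(p)=r(R)-\Delta$ and $r(R)\le s_iR$. Therefore

$$\begin{aligned}\pi(p)-\pi(R)&=(p-R)r(p)-\Delta\Big(R-\frac{r(R)}{s_i}\Big)-\frac{\Delta^2}{2s_i}\\&\le(p-R)R-2R(p-R)<0.\end{aligned}$$

This proves (3). Shedding nothing is not profitable either, because $0<q_i\le s_ip(d)$ gives positive net revenue.

We now bound the loss. At $d=R$ the allocation is efficient. For $d<R$, put

$$\lambda_i=1-\frac{u_i}{s_i}\in(0,1),\qquad W=\sum_is_i\lambda_i=1-U.$$

By (9) and $\dot u\ge0$, we have $u_i/\lambda_i=S_{-i}'\ge U-u_i$. Multiplying by $\lambda_i^2$ and rearranging,

$$\lambda_i^2(1-W)\le s_i\lambda_i(1-\lambda_i^2)\le W(1-\lambda_i^2).$$

Thus $\lambda_i\le\sqrt W$ for every $i$, and $\sum_is_i\lambda_i^2\le W^{3/2}$. Using (11),

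$$\ell(d)=\frac{1-2W+\sum_is_i\lambda_i^2}{(1-W)^2}\le1+\frac{W^{3/2}-W^2}{(1-W)^2}=\Lambda\Big(\frac{p(d)}d\Big).$$

Finally, $\Lambda(\mu)=1+(\mu-1)/\big(1+\sqrt{\mu/(\mu-1)}\big)$ is increasing for $\mu>1$, and $p(d)\le R$. ∎

### C. The exact trade-off

Let $L_n(R)$ be the supremum, over quadratic costs for $n$ customers, of the infimum of $\max_{d\in[1,R]}\ell(d)$ over robust equilibria on $[1,R]$. Theorems 1 and 2 give the following.

**Corollary 1** *For every $R>1$,*

$$\sup_{n\ge3}L_n(R)=\lim_{n\to\infty}L_n(R)=\Lambda(R).$$

*For every $n\ge3$, we have $R/200\le L_n(R)\le\Lambda(R)\le(R+1)/2$.*

A small relative uncertainty $\delta$ therefore costs about $\delta^{3/2}$, while a wide range costs a factor of about $R/2$. Unlike the bound of [2] for a known deficit, this loss does not vanish as $n$ grows. The table lists some values, together with the competitive share $s$ of the large customer in the extremal market.

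| $R$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| $\Lambda(R)$ | 1.023 | 1.183 | $\sqrt2$ | 2.392 | 5.381 |
| $s$ | 0.302 | 0.577 | 0.707 | 0.866 | 0.949 |

## V. Optimality of Linear Supply Function Bidding

Corollary 1 concerns the worst market. When the deficit ranges over an unbounded factor, we can compare equilibria in each individual market. Let $p^*(d)=d/B$ and $\ell^*=B^{-2}\sum_ib_i^2/s_i$ be the price and loss of the linear Nash equilibrium.

**Theorem 3** *Fix any quadratic costs for $n\ge3$ customers.*

1) *Every robust equilibrium on an interval $(0,D]$ satisfies $\ell(d)\to\ell^*$ as $d\to0$.*
2) *Every robust equilibrium on $(0,\infty)$ satisfies $p(d)\ge p^*(d)$ and $\ell(d)\ge\ell^*$ for all $d>0$.*

Part 2) is not a consequence of uniqueness. For identical customers with cost $cq^2/2$, each inverse bid $p=\frac{n-1}{n-2}cq+Aq^{n-1}$ with $A\ge0$ gives a robust equilibrium on $(0,\infty)$.

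We first describe the trajectories that extend to $t=-\infty$. The idea that robust equilibria are ordered is due to [11], under different hypotheses. We prove the form that we need.

**Lemma 6** *A solution of (10) in $\Omega$ on an interval $(-\infty,T)$ is either nondecreasing in all coordinates or nonincreasing in all coordinates. It tends to $b$ as $t\to-\infty$.*

*Proof:* For $h>0$, let $w(t)=u(t)-u(t-h)$. Suppose that $w(t_0)$ has both a positive and a negative coordinate. By comparison, the same is true at all earlier times.

Let $P(t)=\{i:w_i(t)>0\}$ and $V=\sum_i\max(w_i,0)$. For almost all $t\le t_0$, equation (12) and $|P|\le n-1$ give

$$\dot V\le\Big(\frac{|P|}{n-1}-1\Big)\sum_{i\in P}\alpha_iw_i-V\le-V.$$

So $V(t)\ge e^{t_0-t}V(t_0)$ for $t\le t_0$, contradicting $V\le1$.

Letting $h\to0$, we find that at each time either $\dot u\ge0$ or $\dot u\le0$. A constant solution equals $b$. For any other solution, $\dot u$ never vanishes. Then $\dot U$ never vanishes and has a fixed sign. This proves monotonicity, so $u$ has a limit at $-\infty$.

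If $u$ is nonincreasing, then $F\le U<1$. The limit thus lies in $\Omega$ and must be the rest point $b$. If $u$ is nondecreasing, the limit is $0$ or $b$. As $u\to0$ we have $F/U\to1/(n-1)<1$, which makes $\dot U$ negative. This excludes $0$. ∎

*Proof of Theorem 3:* We have $p(d)\to0$ as $d\to0$. Otherwise $m_i/p\to1$, and (5) gives $p'/p\sim(n-1)/d$, which forces $\log p\to-\infty$. So the trajectory extends to $t=-\infty$. Lemma 6 and (11) prove 1).

In case 2), the trajectory exists for all $t$, because $p(d)\ge d$. Lemma 4 rules out a nonconstant nondecreasing trajectory. Thus $\dot u\le0$ and $u\le b$. It follows that $p=d/U\ge d/B$, and that

$$0\le S_i'=u_i+\dot u_i\le b_i.\tag{16}$$

To compare costs, define

$$\beta_i=\frac{b_i}B,\qquad z_i=\frac{b_i}{s_i},\qquad v_i=\frac{u_i}{b_i},\qquad\phi=\frac FB,\qquad a_i=\frac{v_i(1-z_i)}{1-v_iz_i}.$$

Here $v_i,a_i\in(0,1]$. By (14),

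$$\frac1{\beta_i}=1+\frac1{1-z_i},\qquad\frac{f_i(u_i)}B=a_i(1-\beta_i).$$

First, we show that

$$\phi\ge a_ia_j\qquad\text{for }i\ne j.\tag{17}$$

Since $S_i'\ge0$, equation (9) gives $\phi\ge a_i(1-\beta_i)$. This proves (17) if $a_j\le1-\beta_i$. Otherwise $1-a_j<\beta_i$. By (9) and (16),

$$f_i+f_j=F+\sum_{l\ne i,j}S_l'\le F+B-b_i-b_j.$$

Dividing by $B$ and rearranging,

$$\phi\ge a_i+a_j-1+\beta_i(1-a_i)+\beta_j(1-a_j).$$

Therefore $\phi-a_ia_j\ge(1-a_i)\big(\beta_i-(1-a_j)\big)\ge0$, proving (17).

Second, we show that $z_i\le z_j$ implies $v_i\le v_j$. Equation (10) reads

$$\dot v_i=\phi+\frac\phi{1-z_i}-v_i-\frac{v_i}{1-v_iz_i}.$$

Subtracting the equation for $j$ gives

$$\dot v_i-\dot v_j=-\Big(1+\frac1{(1-v_iz_i)(1-v_jz_j)}\Big)(v_i-v_j)+\frac{(z_i-z_j)(\phi-a_ia_j)}{(1-z_i)(1-z_j)}.$$

If $z_i\le z_j$, the last term is nonpositive by (17). A positive value of $v_i-v_j$ would then grow at least exponentially backward in time. This is impossible, since $v_i-v_j\le1$.

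Finally, $z_i$ and $v_i^2$ are similarly ordered. Apply Chebyshev's sum inequality with weights $\beta_i$, and then the Cauchy–Schwarz inequality:

$$\ell=\frac{\sum_i\beta_iz_iv_i^2}{B\big(\sum_i\beta_iv_i\big)^2}\ge\frac{\sum_i\beta_iz_i}B\cdot\frac{\sum_i\beta_iv_i^2}{\big(\sum_i\beta_iv_i\big)^2}\ge\frac{\sum_i\beta_iz_i}B=\ell^*.$$

This proves 2). ∎

## VI. Two Cases with Unbounded Efficiency Loss

Theorem 2 assumes quadratic costs. In addition, the bids (15) offer load below marginal cost at prices just above $R$, although these prices never occur in equilibrium. We show that the guarantee fails for general convex costs, and also fails without such offers, however small the uncertainty is.

### A. General convex costs

Fix positive shares $s_i$ that sum to one, with $s_1>1/(n-1)$. For $\eta>0$, let

$$C_i(q)=\frac{\eta q^2+\max(q-s_i,0)^2}{2s_i}.\tag{18}$$

The competitive loads are $s_id$ for every $d$. Robust equilibria on $[1,R]$ exist for these costs (see Appendix B).

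**Theorem 4** *Fix $n\ge3$, $R>1$, $K>0$ and shares as above. For all sufficiently small $\eta$, every robust equilibrium on $[1,R]$ for the costs (18) has $\ell(1)>K$.*

*Proof:* Suppose that there are equilibria with $\ell(1)\le K$ along a sequence $\eta\to0$. Since $\bar C(1)=\eta/2$, we have $\max(q_i(1)-s_i,0)\to0$ for all $i$. Hence $q_i(1)\to s_i$ and $C_i'(q_i(1))\to0$.

Some customer has $q_i(R)\ge s_iR$, so $p(R)\ge C_i'(q_i(R))\ge R-1$. By (5) and $m_j\le p$, we have $p'/p\le(n-1)/d$. Thus

$$p(1)\ge(R-1)R^{1-n},$$

and $m_i(1)/p(1)\to1$ for every $i$.

By (5), the inequality $q_1'\ge0$ says that $(n-1)q_1/m_1\le\sum_jq_j/m_j$. For small $\eta$, this extends to $d=1$ by continuity. Multiplying by $p(1)$ and letting $\eta\to0$ gives $(n-1)s_1\le1$, a contradiction. ∎

No dominant customer is needed here. For example, take $n=10$, $s_1=0.12$, and equal remaining shares. For any known deficit, linear bidding has loss below $1.16$ by [1, Theorem 5]. Yet the loss of every robust equilibrium on $[1,1.01]$ tends to infinity as $\eta\to0$.

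### B. No offers below marginal cost

For the costs (2), a nonnegative bid makes no offer below marginal cost if $S_i(p)\le s_ip$ for all $p$. The linear Nash equilibrium has this property.

**Theorem 5** *Let $n\ge3$ and $R>1$, and take the market (6) with $\epsilon\le1/20$. Every robust equilibrium on $[1,R]$ with $0\le S_i(p)\le s_ip$ for all $i$ and $p$ has $\ell(d)\ge1/(100\epsilon)$ for all $d\in[1,R]$.*

*Proof:* By (7), it suffices to show that $y\ge d/10$. Suppose that $y<d/10$. Lemma 2 gives $\epsilon p\le9y/4$, so the net revenue of customer 1 is at most

$$px\le\frac{9xy}{4\epsilon}\le\frac{81}{400}\cdot\frac{d^2}\epsilon.$$

The price $d/(2\epsilon)$ leaves this customer a residual in $[d/2,d]$. Its net revenue there is at least

$$\frac{d^2}{4\epsilon}-\frac{d^2}{2s}\ge\Big(\frac14-\frac1{38}\Big)\frac{d^2}\epsilon>\frac{81}{400}\cdot\frac{d^2}\epsilon.$$

This contradicts (3). ∎

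## VII. Conclusion

For quadratic costs, the linear scheme of [1] cannot be improved by continuous nondecreasing bids that remain in equilibrium for all deficits. If the deficit varies only by a factor $R$, nonlinear bids reduce the worst-case loss from infinity to $\Lambda(R)$, and no further.

The upper bound describes the best equilibrium, and we have not given a procedure that leads customers to it. For a fixed number of customers, we have determined the worst-case loss only up to a constant factor.

## Appendix

### A. Proof of Lemma 5

Choose $0<\delta<\min_i(s_i-b_i)$. The set $Q=\{u\ge b:U\le B+\delta\}$ is a compact subset of $\Omega$.

For $H$ slightly above $B$, we have $\gamma(H)\in Q$, and $G(\gamma(H))>0$ by (13). By Lemma 4, the solution from $\gamma(H)$ stays in $Q\cap\{G\ge0\}$ until it reaches the face $U=B+\delta$. Let it do so at the point $\zeta_H$, after time $T_H$. As $H\downarrow B$, the starting point tends to the rest point $b$, so $T_H\to\infty$.

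Let $\zeta$ be a limit point of $\zeta_H$. By continuous dependence on initial conditions, the solution through $\zeta$ stays in the compact set $Q\cap\{G\ge0\}$ at all earlier times. In particular, it extends to $t=-\infty$. Lemma 4 applies to it forward in time. A translation of $t$ makes its terminal time $\log R$. ∎

### B. Existence of robust equilibria for the costs (18)

With $\omega=1/p$ and $g_i=q_i/(1-\omega C_i'(q_i))$, system (5) becomes

$$q_i'=1-\frac{(n-1)g_i}{\sum_jg_j},\qquad\omega'=-\frac{(n-1)\omega}{\sum_jg_j}.$$

It has the solution $\omega=0$, $q_i=d/n$, near which its right side is Lipschitz. Start from $q_i(1)=1/n$ and a small $\omega(1)>0$. By continuous dependence, the solution exists on $[1,R]$ with $q_i',m_i,p'>0$. It also satisfies $\sum_iq_i=d$.

Define $S_i(p(d))=q_i(d)$. Extend $S_i$ as a constant below $p(1)$, and with a constant slope $M$ above $p(R)$. Fix $d$ and $i$. On the interval of prices where the residual $r$ is positive, the net revenue is continuous and has piecewise derivative

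$$r-\big(p-C_i'(r)\big)S_{-i}'(p).$$

Below $p(1)$, this is positive. Between $p(1)$ and $p(R)$, it is strictly increasing in $r$ and vanishes at $r=S_i(p)$, so it has the sign of $d-\sum_jS_j(p)$. Above $p(R)$, it is at most $R-(n-1)Mm_i(R)$, which is negative for large $M$. Hence (3) holds. ∎
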